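# The proximal augmented Lagrangian method with a large relaxation factor: the exact proximal threshold for γ ≤ 8 and its growth as γ → ∞

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal augmented Lagrangian method (PALM), with penalty $\beta$, proximal matrix $G$ and any relaxation factor $\gamma>0$, for convex programs with linear equality constraints that have a KKT point. We identify the smallest constant $\alpha^*(\gamma)$ for which $G+\beta A^\top A\succ\alpha^*(\gamma)\beta A^\top A$ guarantees convergence. It equals $\max\{(2+\gamma)/4,\gamma/3\}$ for $0<\gamma\le8$, so the formula known for $\gamma<2$ holds up to $\gamma=6$ and then gives way to an obstruction of period three. As $\gamma\to\infty$, we have $\alpha^*(\gamma)=\gamma/2-\Theta(\gamma^{3/5})$. Under the same matrix condition, we prove an ergodic $\mathcal O(1/t)$ rate and an $o(1/k)$ rate for the squared KKT residual of the last iterate.

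**Keywords.** Proximal augmented Lagrangian method; relaxation factor; optimal proximal parameter; nonergodic convergence rate.

**AMS Subject Classification:** 90C25, 90C30

## 1 Introduction

This paper is concerned with the convex program
$$\min\{\theta(x)\mid Ax=b,\ x\in\mathbb R^n\},\tag{1}$$
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Two standing assumptions are used.

**Assumption 1.1.** $\theta:\mathbb R^n\to(-\infty,+\infty]$ is proper, closed and convex.

**Assumption 1.2.** Problem (1) has a KKT point.

For finite-valued $\theta$, as in basis pursuit, Assumption 1.2 just says that (1) has a solution.

Let $\mathcal L(x,\lambda)=\theta(x)-\lambda^\top(Ax-b)+\frac\beta2\|Ax-b\|^2$. The proximal augmented Lagrangian method (PALM) is
$$\begin{cases}x^{k+1}=\operatorname{argmin}_x\{\mathcal L(x,\lambda^k)+\frac12\|x-x^k\|_G^2\},\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b),\end{cases}\tag{2}$$
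where $G$ is symmetric and possibly indefinite. The linearized choice
$$G=\alpha\beta\|A^\top A\|I_n-\beta A^\top A\tag{3}$$
reduces the subproblem to a proximal step of $\theta$. A smaller $\alpha$ lengthens the primal step and a larger $\gamma$ lengthens the dual step, so one wants to know which pairs $(\alpha,\gamma)$ are allowed.

For $\gamma\in(0,2)$, Zhou [16] proved convergence and an ergodic $\mathcal O(1/t)$ rate for certain $\alpha<1$, for instance $\alpha>4/5$ when $\gamma=1$. On the same interval, He, Ma and Yuan [7] obtained the optimal condition $\alpha>(2+\gamma)/4$. Bai et al. [1] gave ergodic and nonergodic rates for a double-proximal variant.

For $\gamma\ge2$, the best result known to us comes from the Chambolle–Pock method [3]. In the dual variable $\lambda^k-\beta(Ax^k-b)$, the scheme (2)–(3) is that method with a linear dual function, extrapolation parameter $1/\gamma$, and step sizes satisfying $\tau_1\tau_2\|A\|^2=\gamma/\alpha$. The convergence theorem of Banert, Upadhyaya and Giselsson [2] corresponds to $\gamma<2$. Upadhyaya [13] covers $\gamma\ge2$ under a condition that translates to
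$$\alpha>1+\frac{\gamma(\gamma-1)^2}{4(2\gamma-1)},\tag{4}$$
and asks whether it can be improved. The right side of (4) grows like $\gamma^2/8$.

We show that for every $\gamma>0$ there is a constant $\alpha^*(\gamma)$ with the following properties.

- If $G+\beta A^\top A\succ\alpha^*(\gamma)\beta A^\top A$, then PALM converges, with ergodic and last-iterate rates (Theorems 3.1, 4.1 and 4.2). No smaller constant guarantees convergence (Theorem 5.1).
- For $\gamma\le8$, $\alpha^*(\gamma)=\max\{(2+\gamma)/4,\gamma/3\}$. In this range the condition is necessary for each individual pair $A,G$ with $G+\beta A^\top A\succ0$ (Theorem 5.2).
- For all $\gamma>0$, $\frac\gamma2-C_0\gamma^{3/5}\le\alpha^*(\gamma)\le\frac\gamma2+1-\frac12\gamma^{3/5}$, where $C_0$ is an absolute constant (Theorem 5.3).

| $\gamma$ | 2 | 4 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| bound (4) | 7/6 | 16/7 | 97/22 | 113/15 | $\sim\gamma^2/8$ |
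| $\alpha^*(\gamma)$ | 1 | 3/2 | 2 | 8/3 | $\gamma/2-\Theta(\gamma^{3/5})$ |

For $6\le\gamma\le8$ the corresponding statement about the general Chambolle–Pock method is false (Remark 5.1), so the structure of (1) is essential.

Our tools are the multipliers of O'Shea, Younis, Zames and Falb [11, 14], which were applied to optimization algorithms in [9]. The continuation argument in Lemma 3.2 adapts an idea of [10]. The duality between multipliers and periodic orbits behind Theorem 5.1 comes from [8, 12, 15], and related cycles were used in [6]. Since (2) contains an integrator and may have many fixed points, we prove the versions we need. The extremal problem behind Theorem 5.3 is related to the $L^1$ concentration problem for band-limited functions [5].

## 2 Preliminaries

**Definition 2.1.** A pair $w^*=(x^*,\lambda^*)$ is a KKT point of (1) if $A^\top\lambda^*\in\partial\theta(x^*)$ and $Ax^*=b$. For such a pair we put
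$$\operatorname{gap}(x)=\theta(x)-\theta(x^*)-\langle\lambda^*,Ax-b\rangle\ge0 .$$

Let $z=e^{\mathrm i\omega}$, $d=1-z^{-1}$ and $\sigma=|d|^2=2-2\cos\omega$. For $N(z)=\sum_{j\in\mathbb Z}N_jz^j$ with real summable coefficients, define two even functions of $\omega$ by
$$p_N=\operatorname{Re}(N/d),\qquad q^\alpha_N=\operatorname{Re}N+\big((\alpha-1)\sigma-\gamma\big)p_N .\tag{5}$$
Then $p_N=\sum_jN_jK_j$, where
$$K_j=\frac{\sin(j+\frac12)\omega}{2\sin(\omega/2)}=-K_{-j-1},\qquad K_j=\tfrac12+\sum_{l=1}^j\cos l\omega\quad(j\ge0).$$
If $N$ is a Laurent polynomial, then $p_N$ and $q_N^\alpha$ are cosine polynomials, so they are also defined at $\omega=0$.

Let $\mathcal P_\alpha$ be the set of real Laurent polynomials $N$ with $p_N>0$ and $q_N^\alpha>0$ on $[0,\pi]$. This set grows with $\alpha$, and its elements satisfy $N(1)=q_N^\alpha(0)+\gamma p_N(0)>0$.

**Definition 2.2.** A *multiplier* is a series
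$$M=h_0+\sum_{j\ne0}h_j(1-z^j),\qquad h_j\ge0,\quad 0<\sum_jh_j<\infty .$$
It is *finite* if it is a Laurent polynomial. We set
$$\alpha^*(\gamma)=\inf\{\alpha>0:\ \mathcal P_\alpha\text{ contains a multiplier}\}.$$

The first lemma allows non-strict inequalities and infinite series in upper bounds for $\alpha^*$. Write $\Omega_\nu=\{\omega\in(0,\pi]:z^\nu=1\}$.

**Lemma 2.1.** Let $\alpha>0$, and let $M$ be a multiplier with $p_M\ge0$ and $q_M^\alpha\ge0$ on $(0,\pi]$. Let $\nu\ge1$ be an integer such that $\operatorname{Re}M>0$ whenever $z^\nu\ne1$. If $\nu\ge2$, assume also that some finite multiplier $M'$ has $p_{M'},q^\alpha_{M'}>0$ on $\Omega_\nu$. Then $\alpha^*(\gamma)\le\alpha$.

**Proof.** Fix $\alpha'>\alpha$. We first obtain strict inequalities at $\alpha'$. If $\nu=1$, put $M'=1$. We modify $M'$ three times.

1. Adding a small positive constant gives $M'(1)>0$.
2. Adding $t(1-z^{\pm\nu})$ with $t\ge0$ changes neither $M'(1)$ nor the values on $\Omega_\nu$, and shifts $p_{M'}(0)$ by $\mp t\nu$. So we can arrange $p_{M'}(0)=M'(1)/(2\gamma)$, which gives $q^\alpha_{M'}(0)=M'(1)/2$.
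3. The multiplier $2-z^\nu-z^{-\nu}$ has $p=1-\cos\nu\omega$, and its $p$ and $q$ vanish on $\Omega_\nu\cup\{0\}$. Adding a large multiple of it makes $p_{M'}>0$ on $[0,\pi]$.

Now $q^{\alpha'}_{M'}$ has a positive lower bound on an open neighbourhood $U$ of $\Omega_\nu\cup\{0\}$. On the compact set $[0,\pi]\setminus U$, the continuous function $q_M^{\alpha'}=q_M^\alpha+(\alpha'-\alpha)\sigma p_M$ is positive, because it equals $\operatorname{Re}M$ where $p_M=0$. Hence, for small $\epsilon>0$, the multiplier $\hat M=M+\epsilon M'$ satisfies
$$p:=p_{\hat M}\ge\eta,\qquad q:=q_{\hat M}^{\alpha'}\ge\eta\quad\text{on }(0,\pi]$$
for some $\eta>0$. By (5), $q\ge0$ forces $p$ to be bounded near $0$, so $p$ is bounded.

It remains to truncate. Write $p=\sum_{j\ge0}a_jK_j$ with $a\in\ell^1$, and let $\hat p_j=\frac2\pi\int_0^\pi p\cos j\omega\,\mathrm d\omega$. Then $\hat p_j\to0$, and orthogonality of the functions $\sin(j+\frac12)\omega$ gives $a_j=\hat p_j-\hat p_{j+1}$. The Fejér mean of $p$ is therefore
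$$F_Lp=\sum_{0\le j<L}\big[(1-j/L)a_j+\hat p_{j+1}/L\big]K_j ,$$
and its coefficient sequence tends to $a$ in $\ell^1$.

Let $\hat M_L$ be $\hat M$ with the weights $h_j$, $|j|>L$, deleted. Then $F_Lp-p_{\hat M_L}=\sum_{j\ge0}e_jK_j$ is a finite sum, and $\sum|e_j|\to0$ as $L\to\infty$. For each $j$, add to $\hat M_L$ the term $|e_j|(1-z^j)$ if $e_j<0$, and the term $|e_j|(1-z^{-j-1})$ if $e_j>0$. This gives finite multipliers $M_L\to\hat M$ uniformly, with $p_{M_L}=F_Lp+\frac12\sum|e_j|\ge\eta$.

Since $p$ is bounded and $\operatorname{Re}\hat M$ and $\sigma$ are continuous, $q^{\alpha'}_{M_L}-F_Lq\to0$ uniformly. As $F_Lq\ge\eta$, we get $M_L\in\mathcal P_{\alpha'}$ for large $L$. ∎

The next lemma is the source of the last-iterate rate.

**Lemma 2.2.** If $\mathcal P_\alpha$ contains a multiplier $M$, then it contains an $N$ with $N_{j-1}-2N_j+N_{j+1}\ge0$ for all $j\ne0$.

**Proof.** For $0<r<1$ let $\Phi=\sum_jr^{|j|}z^j>0$ and $\tilde N=\Phi M$. Then $p_{\tilde N}=\Phi p_M$ and $q^\alpha_{\tilde N}=\Phi q_M^\alpha$ are positive on $[0,\pi]$. As $r\to1$, we have $\tilde N_j=r^{|j|}(M(1)+o(1))$ uniformly in $j$. Fix $r$ such that all $\tilde N_j>0$. For $j\neq0$,
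$$\tilde N_{j-1}-2\tilde N_j+\tilde N_{j+1}=\frac{(1-r)^2}r\tilde N_j+\frac{1-r^2}rh_j\ge0 .$$
The finitely supported sequence $N_j=\max\{\tilde N_j-\epsilon,0\}$ inherits this convexity inequality. Since $\tilde N_j$ decays geometrically and $|K_j|\le|j|+\frac12$, both $p_N\to p_{\tilde N}$ and $q_N^\alpha\to q^\alpha_{\tilde N}$ uniformly as $\epsilon\downarrow0$. So $N\in\mathcal P_\alpha$ for small $\epsilon$. ∎

Laurent polynomials act on sequences by $N\xi^k=\sum_jN_j\xi^{k+j}$. In particular, $d\xi^k=\xi^k-\xi^{k-1}$.

**Lemma 2.3.** Let $R,S$ be real Laurent polynomials such that the cosine polynomial $\psi=\operatorname{Re}(\bar RSd)/\sigma$ has minimum $\epsilon>0$. There is a finite linear combination $B_k$ of terms $\langle\xi^{k+i},d\xi^{k+j}\rangle$, with coefficients depending only on $R$ and $S$, such that every sequence in a Euclidean space satisfies
$$\langle R\xi^k,Sd\xi^k\rangle\ge W_k-W_{k-1}+\epsilon\|d\xi^k\|^2,\qquad W_k=\tfrac12R(1)S(1)\|\xi^k\|^2+B_k .$$

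**Proof.** Write $\equiv$ for equality up to a difference $B_k-B_{k-1}$ of the stated type. Shifting the index gives
$$\langle\xi^{k+i},d\xi^{k+j}\rangle\equiv\tfrac12(\|\xi^k\|^2-\|\xi^{k-1}\|^2)+\tfrac12\|d\xi^k\|^2+\langle\xi^{k+i-j}-\xi^k,d\xi^k\rangle .$$
The last term is a sum of products of increments. Hence there are finitely many numbers $e_l$ with
$$\langle R\xi^k,Sd\xi^k\rangle\equiv\tfrac12R(1)S(1)(\|\xi^k\|^2-\|\xi^{k-1}\|^2)+\sum_{l\ge0}e_l\langle d\xi^{k+l},d\xi^k\rangle .$$
Inserting $\xi^k=z^k\in\mathbb C=\mathbb R^2$ shows that $\sum_le_l\cos l\omega=\psi$. By the Fejér–Riesz theorem, $\psi-\epsilon=|F(z)|^2$ for a real polynomial $F$. Comparing coefficients, the last sum is $\equiv\epsilon\|d\xi^k\|^2+\|Fd\xi^k\|^2$. ∎

## 3 PALM and its global convergence

**Algorithm 1** (PALM with an arbitrary relaxation factor)

> **Input:** $\beta>0$, $\gamma>0$, a symmetric $G$ with $H:=G+\beta A^\top A\succ0$, and $w^0=(x^0,\lambda^0)$.
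>
> **For** $k=0,1,\dots$, compute $w^{k+1}=(x^{k+1},\lambda^{k+1})$ by (2).

Because $H\succ0$, the subproblem has a unique solution. It is characterized by
$$A^\top\lambda^k-\beta A^\top(Ax^k-b)-H(x^{k+1}-x^k)\in\partial\theta(x^{k+1}).\tag{6}$$

**Assumption 3.1.** $H\succ0$, and $H\succeq\bar\alpha\beta A^\top A$ for some $\bar\alpha>\alpha^*(\gamma)$.

**Remark 3.1.** Assumption 3.1 is equivalent to $H\succ\alpha^*(\gamma)\beta A^\top A$. For the matrix (3) with $A\ne0$, it reads $\alpha>\alpha^*(\gamma)$.

In Sections 3 and 4, Assumption 3.1 is in force. The letters $c,C,\epsilon$ denote positive constants that depend only on $\gamma$ and $\bar\alpha$. We fix $\alpha=(\alpha^*(\gamma)+\bar\alpha)/2$ and set
$$D=H-\alpha\beta A^\top A,\qquad\|(x,\lambda)\|_*^2=\|x\|_D^2+\frac1{\gamma\beta}\|\lambda\|^2 .$$
Note that $(1-\alpha/\bar\alpha)H\preceq D\preceq H$.

Fix a KKT point $w^*$. Put $v^k=(y^k,\mu^k)=w^k-w^*$, $f(y)=\operatorname{gap}(x^*+y)$ and $f_k=f(y^k)$. By (6),
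$$u^k:=A^\top(\mu^{k-1}-\beta Ay^{k-1})-H\,dy^k\in\partial f(y^k)\qquad(k\ge1).$$
Thus $v^{k+1}=Tv^k$, where
$$T(y,\mu)=(y^+,\mu-\gamma\beta Ay^+),\qquad y^+=J\big(y+H^{-1}A^\top(\mu-\beta Ay)\big),$$
and $J=(I+H^{-1}\partial f)^{-1}$. Both $J$ and $I-J$ are nonexpansive in $\|\cdot\|_H$ and vanish at $0$. Since $\beta A^\top A\preceq H/\bar\alpha$, the map $T$ is $C$-Lipschitz in $\|\cdot\|_*$, and $T0=0$. Using $Ay^k=-d\mu^k/(\gamma\beta)$, we also get
$$0\le f_k\le\langle u^k,y^k\rangle\le C\|v^{k-1}\|_*\|dv^k\|_*\qquad(k\ge1).\tag{7}$$

Let $\chi=\gamma z^{-1}+z^{-1}d+\alpha d^2$. For $k\ge2$ the iterates satisfy the linear relations
$$d\mu^k=-\gamma\beta Ay^k,\qquad u^k=-D\,dy^k+\gamma^{-1}A^\top\chi\mu^k .\tag{8}$$
Since $\overline{\chi/d}=1+((\alpha-1)\sigma-\gamma)/d$, we have
$$q_N^\alpha=\operatorname{Re}\big(N\,\overline{\chi/d}\big)=\operatorname{Re}(\bar\chi Nd)/\sigma .\tag{9}$$

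**Lemma 3.1.** Let $N\in\mathcal P_\alpha$. There is $\epsilon_N>0$ such that all sequences obeying (8) at the indices involved satisfy
$$W_k-W_{k-1}+\epsilon_N\|dv^k\|_*^2\le-\langle u^k,Ny^k\rangle .$$
Here $W_k-\frac12N(1)\|v^k\|_*^2$ is a finite linear combination of terms $\langle y^{k+i},D\,dy^{k+j}\rangle$ and $\beta^{-1}\langle\mu^{k+i},d\mu^{k+j}\rangle$. Its coefficients and $\epsilon_N$ depend only on $N,\alpha,\gamma$.

**Proof.** By (8),
$$-\langle u^k,y^l\rangle=\langle y^l,D\,dy^k\rangle+\frac1{\gamma^2\beta}\langle\chi\mu^k,d\mu^l\rangle .\tag{10}$$
Hence $-\langle u^k,Ny^k\rangle=\langle Ny^k,D\,dy^k\rangle+(\gamma^2\beta)^{-1}\langle\chi\mu^k,Nd\mu^k\rangle$. Apply Lemma 2.3 to the first term with $(R,S)=(N,1)$ and the inner product defined by $D$, where $\psi=p_N$. Apply it to the second term with $(R,S)=(\chi,N)$, where $\psi=q_N^\alpha$ by (9), and $\chi(1)=\gamma$. Adding the two inequalities proves the lemma. ∎

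The quantity $W_k$ need not be nonnegative. The next lemma builds a Lyapunov function from it and proves positivity by deforming the objective.

**Lemma 3.2.** There is a function $V$ on $\mathbb R^{n+m}$ with $c\|v\|_*^2\le V(v)\le C\|v\|_*^2$ such that, for every starting point and every $k\ge0$,
$$V(v^{k+1})\le V(v^k)-\epsilon\|dv^{k+1}\|_*^2-2f_{k+1}.\tag{11}$$

**Proof.** Choose a multiplier $M\in\mathcal P_\alpha$, scaled so that $M(1)=2$. Write $M=2+d\tilde M$ with a Laurent polynomial $\tilde M$. The subgradient inequality gives
$$\langle u^k,My^k\rangle\ge h_0f_k+\sum_{j\ne0}h_j(f_k-f_{k+j})=2f_k+\tilde Mf_k-\tilde Mf_{k-1}.$$
Let $X_k=W_k+\tilde Mf_k$, with $W_k$ from Lemma 3.1 for $N=M$. Then
$$X_k-X_{k-1}\le-\epsilon\|dv^k\|_*^2-2f_k .$$
Fix an integer $L$, depending only on $\gamma$ and $\bar\alpha$, such that this inequality and its derivation involve only indices in $[k-L+2,k+L]$. Define a function of the starting point by
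$$V(v^0)=X_L+\sum_{i=1}^L\big(\epsilon\|dv^i\|_*^2+2f_i\big).$$
Then (11) holds.

For $1\le i\le2L$, the Lipschitz property of $T$ gives $\|v^i\|_*\le C\|v^0\|_*$ and $\|dv^i\|_*\le C\|dv^1\|_*$. With (7) and the form of $W_L$, this yields
$$\big|V(v)-\|v\|_*^2\big|\le C\|v\|_*\|Tv-v\|_* .\tag{12}$$
The upper bound on $V$ follows.

For the lower bound, we first show that
$$V\ge0\text{ everywhere}\quad\Longrightarrow\quad V\ge c\|\cdot\|_*^2\text{ everywhere}.\tag{13}$$
If $\|Tv-v\|_*\le\|v\|_*/(2C)$, then (12) gives $V(v)\ge\|v\|_*^2/2$. Otherwise, (11) and $V(Tv)\ge0$ give $V(v)\ge\epsilon\|v\|_*^2/(4C^2)$. This proves (13).

Now replace $f$ by
$$g_s(y)=sf(y/s)+\frac{1-s}{2s}\|y\|_H^2\qquad(0<s\le1),$$
and let $g_0$ be the indicator function of $\{0\}$. Each $g_s$ is closed, convex and nonnegative, and $g_s(0)=0$. The construction above therefore gives $T_s$ and $V_s$ satisfying (11)–(13) with the same constants.

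The optimality condition shows that the resolvent of $g_s$ is $sJ$. Moreover,
$$g_s(sJ\zeta)=sf(J\zeta)+\tfrac12s(1-s)\|J\zeta\|_H^2 .$$
Since $H(\zeta-J\zeta)\in\partial f(J\zeta)$, we also have
$$|f(J\zeta)-f(J\zeta')|\le\max\{\|\zeta\|_H,\|\zeta'\|_H\}\,\|\zeta-\zeta'\|_H .$$
Consequently, the first $2L$ iterates of $T_s$ from $v$ are Lipschitz in $s$ with constant $C\|v\|_*$. Their $g_s$-values are Lipschitz in $s$ with constant $C\|v\|_*^2$. Thus
$$|V_s(v)-V_{s'}(v)|\le C|s-s'|\,\|v\|_*^2 .\tag{14}$$

The point $T_0(y,\mu)=(0,\mu)$ is fixed by $T_0$. So (11) and (12) give $V_0(v)\ge V_0(T_0v)=\|T_0v\|_*^2\ge0$. By (13) and (14), $V_s\ge0$ implies $V_{s'}\ge0$ whenever $|s-s'|\le c/C$. After finitely many steps we reach $V=V_1\ge0$, and (13) gives the lower bound. ∎

**Theorem 3.1.** Let $\gamma>0$, and let Assumptions 1.1, 1.2 and 3.1 hold. Then the sequence $\{w^k\}$ of Algorithm 1 converges to a KKT point of (1). Moreover, for every KKT point $w^*$,
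$$\sup_k\|w^k-w^*\|_*^2+\sum_{k\ge1}\big(\|w^k-w^{k-1}\|_*^2+\operatorname{gap}(x^k)\big)\le C\Gamma,\tag{15}$$
where $\Gamma=\|x^0-x^*\|_H^2+\beta^{-1}\|\lambda^0-\lambda^*\|^2$.

**Proof.** Summing (11) gives (15). So $\{w^k\}$ is bounded and $w^{k+1}-w^k\to0$. By continuity, a cluster point $w^\infty$ is a fixed point of (2), and by (6) it is a KKT point. Lemma 3.2 with $w^*=w^\infty$ gives $\|w^k-w^\infty\|_*\le C\|w^l-w^\infty\|_*$ for all $k\ge l$. Letting $l$ run through a subsequence along which $w^l\to w^\infty$ proves convergence. ∎

## 4 Convergence rate

The rate in [16] is stated for $\operatorname{gap}(x_t)$ plus a multiple of $\|Ax_t-b\|^2$ at an averaged iterate $x_t$. We bound the two terms separately.

**Theorem 4.1.** Under the assumptions of Theorem 3.1, the averages $x_t=\frac1t\sum_{k=1}^tx^k$ satisfy
$$\operatorname{gap}(x_t)\le\frac{C\Gamma}t,\qquad\beta\|Ax_t-b\|^2\le\frac{C\Gamma}{t^2}.$$

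**Proof.** The first bound follows from (15) and convexity. The second follows from (15) and the identity $Ax_t-b=(\lambda^0-\lambda^t)/(\gamma\beta t)$. ∎

For the last iterate we use the squared KKT residual
$$\operatorname{res}_k=\beta\|Ax^k-b\|^2+\min_{g\in\partial\theta(x^k)}\|g-A^\top\lambda^k\|_{H^{-1}}^2 .$$
As in [4], the rate comes from a monotone summable sequence. The work lies in finding such a sequence.

**Theorem 4.2.** Under the assumptions of Theorem 3.1, $\operatorname{res}_k\le C\Gamma/k$ for all $k\ge1$, and $\operatorname{res}_k=o(1/k)$.

**Proof.** By (2) and (6), $\operatorname{res}_k\le C\|dv^k\|_*^2$, so it suffices to bound $\|dv^k\|_*^2$. Below, $k\ge k_0$, where $k_0$ depends only on $\gamma$ and $\bar\alpha$ and makes all indices at least $3$. Any bounded number of initial indices is covered by (15).

Take $N$ from Lemma 2.2, scaled so that $N(1)=2$. The differenced sequences $(dy^k,d\mu^k,du^k)$ also obey (8). Lemma 3.1 gives
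$$W_k'-W_{k-1}'+\epsilon\|d^2v^k\|_*^2\le-\langle du^k,Ndy^k\rangle ,\tag{16}$$
where $W'_k$ is $W_k$ evaluated on the differenced sequences.

Let $\Delta_j^k=f_{k+j}-f_k-\langle u^k,y^{k+j}-y^k\rangle$. Then $\Delta_j^k\ge0$ and $\Delta_0^k=0$, and direct expansion gives
$$\langle du^k,dy^{k+j}\rangle=\Delta_{j-1}^k-\Delta_j^k+\Delta_{j+1}^{k-1}-\Delta_j^{k-1}.$$
With $U_k=\sum_jN_j(\Delta_j^k-\Delta_{j+1}^k)$, it follows that
$$\langle du^k,Ndy^k\rangle=U_k-U_{k-1}+\sum_{j\ne0}(N_{j-1}-2N_j+N_{j+1})\Delta_j^k\ge U_k-U_{k-1}.$$
By (16), $E_k=W_k'+U_k$ satisfies
$$E_k\le E_{k-1}-\epsilon\|d^2v^k\|_*^2 .\tag{17}$$

We next compare $E_k$ with $\|dv^k\|_*^2$. Convexity gives $0\le\Delta_j^k\le\langle u^{k+j}-u^k,y^{k+j}-y^k\rangle$. The right side is a sum of terms $\langle du^i,dy^l\rangle$. By (10) for the differenced sequences, each such term is a sum of products of a first and a second difference of $v$. The same is true of $W_k'-\|dv^k\|_*^2$. Hence, for a fixed integer $L$ and $s_k=\max_{|i|\le L}\|d^2v^{k+i}\|_*$,
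$$\big|E_k-\|dv^k\|_*^2\big|\le Cs_k\big(\|dv^k\|_*+s_k\big).\tag{18}$$

By (15) and (18), $\sum_{k\ge k_0}|E_k|\le C\Gamma$. Since $E_k$ is nonincreasing, it is nonnegative, $E_k\le C\Gamma/k$, and $E_k=o(1/k)$. For $k>k_0+L$, (17) now gives $\epsilon s_k^2\le E_{k-L-1}$. Finally, (18) yields
$$\|dv^k\|_*^2\le2E_k+Cs_k^2\le CE_{k-L-1},$$
which proves both assertions. ∎

**Remark 4.1.** The order of the uniform bound $C\Gamma/k$ is optimal for every $\gamma$. On $\mathbb R^2=\mathbb C$, take $\theta=0$, $b=0$, $\beta=1$, $H=I$ and $A=\sqrt s\,I$. For small $s>0$, the polynomial $\zeta^2-(2-s-\gamma s)\zeta+1-s$ has a nonreal root $\zeta$, with $|\zeta|^2=1-s$ and $|\zeta-1|^2=\gamma s$. Then $x^k=\zeta^k$ and $\lambda^k=\gamma\sqrt s\,\zeta^{k+1}/(1-\zeta)$ solve (2), and $\Gamma\le1+\gamma$. For large $k$, the choice $s=1/(k+1)$ gives $\operatorname{res}_k\ge s(1-s)^k\ge1/(e(k+1))$.

## 5 Optimality and value of the threshold

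We first show that $\alpha^*(\gamma)$ is the true convergence threshold.

**Theorem 5.1.** Let $\beta,\gamma>0$ and $0<\alpha<\alpha^*(\gamma)$. There is a problem (1), with a finite piecewise linear convex $\theta$ and a KKT point, on which PALM with the matrix (3) has a nonconstant periodic orbit.

**Proof.** For each $\nu\ge2$, Ville's theorem of the alternative shows that one of the following holds.

(i) Some $M_\nu=\sum_{j=1}^{\nu-1}h_j^\nu(1-z^j)$, with $h_j^\nu\ge0$ and $\sum_jh_j^\nu=1$, has $p_{M_\nu},q^\alpha_{M_\nu}>0$ on $\Omega_\nu$.

(ii) There are $s_\omega,t_\omega\ge0$, not all zero, such that
$$\sum_{\omega\in\Omega_\nu}\big(s_\omega\,p_{1-z^j}(\omega)+t_\omega\,q^\alpha_{1-z^j}(\omega)\big)\le0\qquad\text{for all }j\in\mathbb Z.\tag{19}$$

Suppose that (i) holds for every $\nu$. Put $h_0^\nu=0$ and extend $h^\nu$ with period $\nu$. Along a subsequence, $h_j^\nu\to h_j$ for every $j$, and $\sum_j h_j\le1$. So $M=1-\sum_{j\ne0}h_jz^j$ is a multiplier. For each Laurent polynomial $F$, the mean of $M_\nu F$ over the $\nu$-th roots of unity tends to the mean of $MF$ over the circle.

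Both $\sigma p_N$ and $\sigma q_N^\alpha$ are real parts of $N$ times a fixed Laurent polynomial. For $N=M_\nu$ they are nonnegative at all $\nu$-th roots of unity. Testing against nonnegative trigonometric polynomials therefore gives $p_M,q_M^\alpha\ge0$ on $(0,\pi]$.

Either $M=1$, or some $h_j>0$, in which case $\operatorname{Re}M>0$ whenever $z^{|j|}\ne1$. Lemma 2.1, with $M'$ supplied by (i), gives $\alpha^*(\gamma)\le\alpha$. This is a contradiction, so (ii) holds for some $\nu$.

Take the real space $\mathbb C^{\Omega_\nu}\times\mathbb C^{\Omega_\nu}$, let $A$ be the projection onto the second factor, and let $b=0$. Then $H=\alpha\beta I$. Define the nonconstant $\nu$-periodic sequence
$$x^k=\Big(\big(\sqrt{s_\omega/(\alpha\sigma)}\,z^k\big)_\omega,\ \big(\sqrt{t_\omega}\,z^k\big)_\omega\Big),\qquad\lambda^k=-\gamma\beta\big(\sqrt{t_\omega}\,z^k/d\big)_\omega .$$
It satisfies the $\lambda$-update in (2). Put $g^k=A^\top\lambda^{k-1}-\beta A^\top Ax^{k-1}-H\,dx^k$. By (5) and the identity (9), $\langle g^k,x^{k+j}-x^k\rangle$ equals $\beta$ times the left side of (19). Also, $\langle g^k,x^k\rangle$ does not depend on $k$. Hence $\langle g^k,x^l\rangle\le\langle g^l,x^l\rangle$ for all $k$ and $l$.

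The function $\theta(x)=\max_k\langle g^k,x\rangle$ thus satisfies $g^l\in\partial\theta(x^l)$, which is (6). Finally, $\sum_{k=1}^\nu g^k=0$, so $\theta\ge0$ and $(0,0)$ is a KKT point. ∎

We now evaluate the threshold.

**Theorem 5.2.** Let $0<\gamma\le8$. Then
$$\alpha^*(\gamma)=\alpha_0:=\max\Big\{\frac{2+\gamma}4,\ \frac\gamma3\Big\}.$$
Moreover, fix any $A,\beta,G$ with $H\succ0$. PALM converges for all $\theta,b$ satisfying Assumptions 1.1 and 1.2, and for all starting points, if and only if
$$G\succ\max\Big\{\frac{\gamma-2}4,\ \frac{\gamma-3}3\Big\}\,\beta A^\top A .\tag{20}$$

**Proof.** Let $R=2+z^{-1}$ and $S=3+2z^{-1}+z^{-2}$. Then
$$\sigma R=2(1-z)+(1-z^{-2}),\qquad\sigma S=3(1-z)+(1-z^{-3})$$
are multipliers, and
$$p_R=\tfrac12,\quad\operatorname{Re}R=2+\cos\omega,\qquad p_S=-\cos\omega,\quad\operatorname{Re}S=2+2\cos\omega+2\cos^2\omega .$$

If $\gamma\le6$, then $\alpha_0=(2+\gamma)/4$. We take $N=R$, and (5) gives
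$$p_N=\tfrac12,\qquad q_N^{\alpha_0}=\frac{6-\gamma}4(1+\cos\omega).$$
If $6\le\gamma\le8$, then $\alpha_0=\gamma/3$. We take $N=(12-\gamma)R+(\gamma-6)S$, and (5) gives
$$p_N=\frac{12-\gamma}2-(\gamma-6)\cos\omega\ge\frac32(8-\gamma),\qquad q_N^{\alpha_0}=\frac{\gamma(\gamma-6)}6(1+2\cos\omega)^2 .$$
In both cases $M=\sigma N$ is a multiplier with $h_1>0$, $p_M=\sigma p_N\ge0$ and $q_M^{\alpha_0}=\sigma q_N^{\alpha_0}\ge0$. Lemma 2.1 with $\nu=1$ gives $\alpha^*(\gamma)\le\alpha_0$. By Theorem 3.1, (20) is sufficient.

Conversely, suppose that (20) fails. The largest eigenvalue of $\beta H^{-1}A^\top A$ is then $1/a$ with $0<a\le\alpha_0$. Choose a corresponding eigenvector $e$ with $\beta\|Ae\|^2=1$. Take $b=0$ and $\theta(x)=\phi(\beta\langle Ae,Ax\rangle)$, where $\phi:\mathbb R\to\mathbb R$ is convex. This problem has a KKT point with $x^*=0$. For $x^k=\xi_ke$ and $\lambda^k=\ell_k\beta Ae$, the iteration becomes
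$$\ell_k-\xi_k-a(\xi_{k+1}-\xi_k)\in\partial\phi(\xi_{k+1}),\qquad\ell_{k+1}=\ell_k-\gamma\xi_{k+1}.\tag{21}$$

If $a\le(2+\gamma)/4$, take $\phi(\xi)=(\frac{2+\gamma}4-a)\xi^2$. Then $(\xi_k,\ell_k)=(-1)^k(1,-\gamma/2)$ solves (21).

If $a\le\gamma/3$, take $\phi(\xi)=\max\{(3a-\gamma)(\xi-1),\ (\gamma+3-3a)(\xi-1)\}$, and let $(\xi_k,\ell_k)$ run through the cycle
$$(1,1)\to(1,1-\gamma)\to(-2,1+\gamma)\to(1,1).$$
The left sides of the inclusion in (21) are $0$, $3a-\gamma$ and $\gamma+3-3a$. They lie in $\partial\phi(1)$, $\partial\phi(-2)$ and $\partial\phi(1)$, respectively.

Thus (20) is necessary. In particular, convergence can fail for $A=1$ and $H=\alpha_0\beta$, so Theorem 3.1 forces $\alpha^*(\gamma)\ge\alpha_0$. ∎

**Remark 5.1.** For $6\le\gamma\le8$, Theorem 5.2 allows every Chambolle–Pock step product $\gamma/\alpha<3$. This fails when the dual function is not linear. Consider the general iteration
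$$x^{k+1}=\operatorname{prox}_{f}(x^k-y^k),\qquad y^{k+1}=\operatorname{prox}_{\tau g}\big(y^k+\tau(x^{k+1}+\gamma^{-1}dx^{k+1})\big)$$
on $\mathbb C$, whose step product is $\tau$. Let $z=e^{2\pi\mathrm i/3}$, so that $d^2=3d-3=3e^{\mathrm i\pi/3}$. Choose $s\in(0,1/\sqrt3)$ with $\gamma(2s+3s^2)=1-3s^2$, and put $\tau=3-9s^2<3$. Then $\tau(1+d/\gamma)=3(1+sd)^2$. It follows that $x^k=z^k$ and $y^k=-d(1+sd)z^{k+1}$ form an orbit of period three for
$$f(x)=\max_k\langle sd^2x^k,x\rangle,\qquad \tau g(y)=\max_k\langle sd^2y^k,y\rangle ,$$
although the origin is a saddle point.

For large $\gamma$, the threshold is governed by how small a certain sine series can be slightly beyond $[0,\pi/2]$.

**Lemma 5.1.** There are absolute constants $c_1>0$ and $\delta_0\in(0,\frac12)$ with the following property. Let $Q(\omega)=\sum_{j\ge0}a_j\sin(j+\frac12)\omega$ be a finite sum with $a_0\ge1\ge\sum_{j\ge1}|a_j|$. Then
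$$\max_{[0,\pi/2+\delta]}|Q|\ge c_1\delta^{3/2}\qquad(0<\delta\le\delta_0).$$

**Proof.** In this proof $c$ and $C$ are absolute constants, and $\delta<\frac12$. Denote the maximum by $\varepsilon$, and put $t_j=j+\frac12$. Fix a smooth even probability density $\varphi$ supported in $[-1,1]$, and set
$$\tilde Q(\omega)=\int Q(\omega-\delta s)\varphi(s)\,\mathrm ds=\sum_ja_j\varphi_j\sin t_j\omega,\qquad\varphi_j=\int\cos(t_j\delta s)\varphi(s)\,\mathrm ds .$$
Then $\varphi_0\ge1-\delta^2/8$ and $|\varphi_j|\le\min\{1,C(t_j\delta)^{-3/2}\}$. Since $Q$ is odd, $|\tilde Q^{(l)}|\le C\varepsilon\delta^{-l}$ on $[-\frac\pi2,\frac\pi2]$ for $l\le3$.

Let $e_j=\sqrt2\,a_j\sin(t_j\pi/2)$, so that $e_0=a_0$ and $|e_j|=|a_j|$. Evaluating $\tilde Q$ and $\tilde Q'$ at $\pi/2$ gives
$$\Big|\sum_je_j\varphi_j\Big|\le C\varepsilon,\qquad\Big|\sum_j(-1)^j(2j+1)e_j\varphi_j\Big|\le C\varepsilon\delta^{-1}.\tag{22}$$

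We need a third estimate, involving only odd indices. Let $I_j=\int_{-\pi/2}^{\pi/2}\sqrt{\cos\omega}\,\cos t_j\omega\,\mathrm d\omega$. One integration by parts shows that $I_1>0$. Integrating the derivative of $\cos^{3/2}\omega\,\sin t_{j+1}\omega$ gives $jI_j+(j+3)I_{j+2}=0$. Hence $j(j+1)I_j=0$ for even $j$. For odd $j$,
$$j(j+1)I_j=2\sqrt2\,I_1\rho_j\sin(t_j\pi/2),\qquad\rho_1=1,\quad\rho_{j+2}=\frac{j+2}{j+1}\rho_j ,$$
and induction gives $1\le\rho_j\le\sqrt j$. Therefore
$$I_1\Big|\sum_{j\text{ odd}}(2j+1)\rho_je_j\varphi_j\Big|=\Big|\int_{-\pi/2}^{\pi/2}\sqrt{\cos\omega}\,\big(\tilde Q'''+\tfrac14\tilde Q'\big)\,\mathrm d\omega\Big|\le C\varepsilon\delta^{-3/2}.\tag{23}$$
To justify the inequality, note that the $\tilde Q'$ term is at most $C\varepsilon/\delta$. For the $\tilde Q'''$ term, the region $|\omega|\ge\frac\pi2-\delta$ contributes at most $C\delta^{3/2}\varepsilon\delta^{-3}$. On the remaining interval, integrate by parts three times and use $|(\sqrt{\cos\omega})^{(l)}|\le C(\frac\pi2-|\omega|)^{1/2-l}$. Each boundary term and the final integral are at most $C\varepsilon\delta^{-3/2}$.

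Put $\ell_j=2j+1$ for even $j$, and $\ell_j=(2j+1)(2\rho_j-1)$ for odd $j$. Then $\ell_0=1$, and $3\le\ell_j\le Ct_j^{3/2}$ for $j\ge1$. By (22) and (23), $|\sum_j\ell_je_j\varphi_j|\le C\varepsilon\delta^{-3/2}$.

Choose $\eta=c\delta^{3/2}$, with $c$ so small that $\eta\le\frac16$ and $\eta\ell_j|\varphi_j|\le\frac12$ for all $j$. Then $|(1-\eta\ell_j)\varphi_j|\le1-3\eta$ for $j\ge1$, and so
$$C\varepsilon\ge\sum_j(1-\eta\ell_j)e_j\varphi_j\ge(1-\eta)\Big(1-\frac{\delta^2}8\Big)-(1-3\eta)\ge2\eta-\frac{\delta^2}8 .$$
For small $\delta$ the right side is at least $\eta$. ∎

**Theorem 5.3.** There is an absolute constant $C_0$ such that, for every $\gamma>0$,
$$\frac\gamma2-C_0\gamma^{3/5}\le\alpha^*(\gamma)\le\frac\gamma2+1-\frac12\gamma^{3/5}.$$

**Proof.** *Upper bound.* Let $\kappa_l=\frac23\binom{3/2}l$. Then $\kappa_0=\frac23$, $\kappa_1=1$, and $(-1)^l\kappa_l>0$ for $l\ne1$. Since $\sum_l(-1)^l\kappa_l=0$, we have $\sum_{l\ne1}|\kappa_l|=1$. Therefore
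$$M=1-\sum_{l\ge0\text{ even}}|\kappa_l|\,z^{1-2l}-\sum_{l\ge3\text{ odd}}|\kappa_l|\,z^{2l-2}$$
is a multiplier with $h_1=\frac23$. In particular, $\operatorname{Re}M\ge\frac23(1-\cos\omega)=\sigma/3$. Using $K_{1-2l}=-K_{2l-2}$ and the binomial series, we find on $(0,\pi]$ that
$$\sqrt\sigma\,p_M=\sum_l\kappa_l\sin(2l-\tfrac32)\omega=\tfrac23\operatorname{Im}\big[e^{-3\mathrm i\omega/2}(1+z^2)^{3/2}\big]=\tfrac23\max\{\sigma-2,0\}^{3/2}.$$

Let $\alpha=\frac\gamma2+1-\frac12\gamma^{3/5}$, which is positive. Where $\sigma\le2$, we have $p_M=0$ and $q_M^\alpha=\operatorname{Re}M\ge0$. Where $2<\sigma\le4$, put $s=1-2/\sigma$. Then $p_M=\frac23\sigma s^{3/2}$, and
$$\frac{q_M^\alpha}{\sigma p_M}\ge\frac1{3p_M}+\alpha-1-\frac\gamma\sigma\ge\frac18s^{-3/2}+\frac{\gamma s}2-\frac12\gamma^{3/5}.$$
By the weighted arithmetic–geometric mean inequality,
$$\frac18s^{-3/2}+\frac{\gamma s}2\ge\Big(\frac5{16}\Big)^{2/5}\Big(\frac56\Big)^{3/5}\gamma^{3/5}>\frac12\gamma^{3/5}.$$
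So $q_M^\alpha\ge0$, and Lemma 2.1 with $\nu=1$ gives $\alpha^*(\gamma)\le\alpha$.

*Lower bound.* Let $\delta=(5/(c_1\gamma))^{2/5}$, and first assume that $\gamma$ is so large that $\delta\le\delta_0$. Suppose that $\alpha:=\frac\gamma2-\gamma\delta>\alpha^*(\gamma)$. Then $\mathcal P_\alpha$ contains a multiplier $M$, which we scale so that $\sum_jh_j=1$. Thus $\operatorname{Re}M\le2$. The function $Q=2\sin(\omega/2)\,p_M$ has coefficients $a_0=1+h_{-1}$ and $a_j=h_{-j-1}-h_j$ for $j\ge1$, so Lemma 5.1 applies to it.

On $[0,\frac\pi2+\delta]$ we have $\sigma\le2+2\delta$, and hence $\gamma-(\alpha-1)\sigma\ge\gamma\delta$. From $q_M^\alpha>0$ we get $0<p_M\le2/(\gamma\delta)$ on this interval. Therefore
$$|Q|\le\frac4{\gamma\delta}=\frac45c_1\delta^{3/2}\quad\text{on }[0,\tfrac\pi2+\delta],$$
which contradicts Lemma 5.1. So $\alpha^*(\gamma)\ge\frac\gamma2-(5/c_1)^{2/5}\gamma^{3/5}$ for large $\gamma$. On the remaining bounded range of $\gamma$, the bound follows from $\alpha^*(\gamma)\ge0$ after enlarging $C_0$. ∎

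## 6 Conclusions

For convex problems (1) with a KKT point, PALM converges with any relaxation factor $\gamma>0$ once $G+\beta A^\top A\succ\alpha^*(\gamma)\beta A^\top A$, and this constant cannot be lowered. The same condition gives ergodic and last-iterate rates whose constants do not depend on the dimension or the objective.

The threshold is set by orbits of period two for $\gamma\le6$ and by orbits of period three for $6\le\gamma\le8$. It behaves like $\gamma/2-\Theta(\gamma^{3/5})$ as $\gamma\to\infty$. For $\gamma>8$ we have not found a closed form for $\alpha^*(\gamma)$, and we have not decided the borderline case $\alpha=\alpha^*(\gamma)$.
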